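# A Sharp Threshold: Non-Asymptotic Comparison of Batch TD and Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal difference learning (TD) and Monte Carlo (MC) are the two standard ways to estimate a value function from episodes. In tabular Markov reward processes, batch TD is known to be at least as accurate as MC *asymptotically*, and at every sample size if the process has no cycles. With cycles, TD is biased and can be worse. We determine how much data rules this out. Let $d$ be the number of states, and let $\lambda$ be the expected number of episodes that visit a given state. Once $\lambda\ge 2\log d+O(\log\log d)$, the mean squared error of TD at that state is at most that of first-visit MC, whatever the transitions, horizon and rewards. The constant 2 is optimal: for every $\lambda<2\log(d-1)$, there is a process on which TD is strictly worse. We also give the exact finite-sample bias of TD, and show that no such threshold exists for absolute error.

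## 1 Introduction

Estimating the long-term reward that follows a state is a basic step in reinforcement learning. Monte Carlo averages the returns observed after that state. Temporal difference learning (Sutton, 1988) instead makes the estimates at successive states consistent with each other, which lets it use episodes that never visited the state of interest. Sutton and Barto (2018, §6.2) describe it as an open question which method makes better use of limited data.

For the tabular batch versions of these methods, Cheikhi and Russo (2023) gave an asymptotic answer. The limiting ratio of mean squared errors is an explicit coefficient that never exceeds one. In finite samples the picture has been less clear. Grünewälder and Obermayer (2011) showed that batch TD, also called LSTD, is the best unbiased estimator in acyclic processes. They also showed that cycles typically make it biased. For their general model, which allows discounting, they report

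> *"counter-examples to show that no general ordering exists … between MC and LSTD."*

Cycles are present whenever a state can be revisited, so the gap between these results matters. How many episodes are needed before TD is guaranteed to be at least as accurate as MC? Asymptotic theory gives no sample size that is uniform over processes. When the limiting ratio equals one, it does not even say whether TD eventually wins.

We answer this question by **showing that $(2+o(1))\log d$ expected visiting episodes suffice, and that no smaller constant does**. The guarantee compares the two mean squared errors directly, with no remainder term. It does not depend on the horizon, on the rewards, or on how rarely the other states are visited. Our contributions are as follows.

- In Section 4.1, we solve a two-state example in which TD is much better in the limit but arbitrarily worse at a fixed sample size.
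- In Section 4.2, we give the threshold and a matching counterexample.
- In Section 4.3, we give the exact bias of TD, bound its excess error below the threshold, and show that absolute error has no threshold.

## 2 Related Work

Sutton (1988) showed that batch TD(0) converges to the value function of the empirical Markov model. In the tabular case this is also the LSTD estimate of Bradtke and Barto (1996). Singh and Sutton (1996) analyzed first-visit MC and identified a special case in which the two estimates coincide.

The closest finite-sample work is that of Grünewälder, Hochreiter and Obermayer (2007) and Grünewälder and Obermayer (2011). They obtain the best unbiased estimator by conditioning MC on the transition counts. They prove that it equals batch TD in acyclic processes, and in undiscounted processes where every relevant episode passes through the target state. They also exhibit the bias caused by cycles and observe that it decays exponentially with the number of episodes. We treat arbitrary states of arbitrary cyclic processes. There TD is generally not a conditional expectation of MC, so the Rao–Blackwell theorem does not order them.

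Cheikhi and Russo (2023) work in the same model as we do and characterize the limiting error ratio. Mannor et al. (2007) approximate the bias and variance of the empirical-model estimate with the visit counts held fixed. Non-asymptotic analyses under other sampling schemes include Kearns and Singh (2000), Khamaru et al. (2021), and Pan and Schölkopf (2026). To our knowledge, no earlier result gives a sample size beyond which batch TD dominates MC on every process.

Our proofs use several classical devices. Markov paths with the same transition counts are equally likely (Whittle, 1955; Diaconis and Freedman, 1980). Exchanging the tails of two paths that meet goes back at least to Karlin and McGregor (1959), and Fomin (2001) developed it for walks with cycles. Our weights on closed paths are those of the Markov loop measure (Lawler and Limic, 2010). Our counting of preimages resembles the congestion bounds of Diaconis and Stroock (1991). We prove what we need from each of these directly.

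## 3 Setup and Preliminaries

**Problem Setting:** A Markov reward process (MRP) has $d$ non-terminal states and a terminal state $\partial$ that is reachable from each of them. From a state $u$, the process draws a transition $(u,r,u')$ with reward $r$ and next state $u'$, from a distribution that depends only on $u$. The value $V(u)$ is the expected total reward collected from $u$ until termination. We observe $n$ independent complete episodes, started from an arbitrary common distribution.

**Notation:** Fix a target state $s$, and write $V=V(s)$. Let $\sigma^2$ be the variance of the return from $s$. Let $p>0$ be the probability that an episode visits $s$, and let $K$ be the number of observed episodes that do. We set
$$\lambda=\mathbb E K=np,\qquad \pi=\Pr(K=0)=(1-p)^n .$$
Logarithms are natural.

**Definition 3.1 (First-Visit MC).** $\hat V_{\rm MC}$ is the average, over the $K$ episodes that visit $s$, of the total reward collected after the first visit.

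**Definition 3.2 (Batch TD).** $\hat V_{\rm TD}=\hat V(s)$, where $\hat V(\partial)=0$ and, for every visited state $u$,
$$\sum_{\text{observed }(u,r,u')}\big(r+\hat V(u')-\hat V(u)\big)=0. \tag{1}$$
Transitions are counted with multiplicity. The solution is unique because every visited state leads to $\partial$ in the data.

Both estimators are defined exactly when $K\ge1$, so we set
$$\mathrm{MSE}(\hat V)=\mathbb E[(\hat V-V)^2\mid K\ge1],\qquad \mathrm{MAE}(\hat V)=\mathbb E[|\hat V-V|\mid K\ge 1].$$
Giving both estimators the same default value on $\{K=0\}$ would not change which is better.

*Remark 3.1 (Rewards and Discounting).* We take rewards to have finitely many values, so that all sums below are countable. Both estimators are linear in the observed rewards, with coefficients in $[0,d]$ that depend only on the state sequences (Lemmas A.2 and A.3). Our non-strict inequalities therefore extend to square-integrable rewards by $L^2$ approximation. As in Cheikhi and Russo (2023), discounting is represented by a probability of termination at each step.

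## 4 Theoretical Analysis

We begin with an example that can be solved by hand. We then state the threshold and explain its origin, and finally describe what happens below it. All proofs are in Appendix A.

### 4.1 Warm Up: A Single Cycle

Let every episode start at a state $v$. From $v$, the process moves to $s$ with probability $p<1$ and otherwise terminates, with reward 0 in both cases. From $s$, it returns to $v$ with reward 1. Grünewälder and Obermayer (2011) used essentially this process to show that TD is biased.

**Proposition 4.1 (Error Ratio, Single Cycle).** *In this process,*
$$\frac{\mathrm{MSE}(\hat V_{\rm TD})}{\mathrm{MSE}(\hat V_{\rm MC})}=\frac{1/n-p(1-p)^n}{\mathbb E[K^{-1};K\ge1]} .$$
*The ratio tends to $p$ as $n\to\infty$ with $p$ fixed. It tends to infinity as $p\to0$ with $n$ fixed.*

Within this family, the processes on which asymptotic theory most favors TD are those on which it does worst at a fixed sample size. Some condition on the amount of data is therefore necessary.

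### 4.2 Finite-Sample Threshold for General Processes

Our main result gives such a condition in terms of $\lambda$ and $d$ alone.

**Theorem 4.2 (Condition for Improvement).** *Consider any MRP with $d$ states and any target state. If $\lambda\ge5$ and*
$$\lambda\ \ge\ 2\log d+9\log\lambda+9, \tag{2}$$
*then $\mathrm{MSE}(\hat V_{\rm TD})\le \mathrm{MSE}(\hat V_{\rm MC})$. The inequality is strict unless the two estimators are almost surely equal.*

The leading term in (2) cannot be improved.

**Theorem 4.3 (Failure Below the Threshold).** *Let $d\ge3$, $n\ge1$ and $p\in(0,1)$ satisfy $(1-p)^n>(d-1)^{-2}$. Then there is an MRP with $d$ states, rewards in $\{-1,0,1\}$, and a target state visited with probability $p$, for which $\mathrm{MSE}(\hat V_{\rm TD})>\mathrm{MSE}(\hat V_{\rm MC})$.*

Taking $p=\lambda/n$ with $n$ large in Theorem 4.3, and combining with Theorem 4.2, gives the following.

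**Corollary 4.4 (Sharp Threshold).** *Let $\lambda^\star(d)$ be the infimum of those $\lambda_0$ for which $np\ge\lambda_0$ implies $\mathrm{MSE}(\hat V_{\rm TD})\le \mathrm{MSE}(\hat V_{\rm MC})$ in every MRP with $d$ states. For $d\ge 3$,*
$$2\log(d-1)\ \le\ \lambda^\star(d)\ \le\ 2\log d+9\log\log d+O(1).$$

To see where the threshold comes from, cut the episodes at their visits to $s$ and consider all ways to reassemble the observed transitions into such pieces. TD turns out to equal the total reward after $s$, summed over all reassemblies, divided by the number of visiting episodes, summed in the same way.

Averaging over reassemblies that are possible datasets reduces variance, which is a *gain*. In other reassemblies, no episode reaches $s$, and $s$ lies on a separate closed path. We call these *ghosts*. They add reward to the numerator and nothing to the denominator, which causes a *loss*.

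The proof compares the two effects directly. A ghost requires a closed path through $s$ that meets an episode avoiding $s$. The same meeting also occurs in typical datasets, where about $\lambda$ other episodes visit $s$. There it makes $K$ ambiguous given the transition counts, and so produces a gain. Typical datasets are roughly $e^{\lambda}$ times as likely as those with no visit. The choice of meeting state costs a factor of $d$ in bounding the loss and another in bounding the gain. Altogether,
$$\text{Loss}\ \le\ d^2e^{-\lambda}\,\mathrm{poly}(\lambda)\cdot\text{Gain}.$$

### 4.3 Bias and Excess Error Below the Threshold

Ghosts also determine the bias exactly. Run one additional episode from $s$, independently of the data, and call each stretch between consecutive visits to $s$ a *loop*. Let $Y$ be the reward collected from the start of this episode to the end of its last loop that passes through a state seen in the data. Set $Y=0$ if there is no such loop.

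**Proposition 4.5 (Bias and Excess Error).** *For every MRP with $p<1$ and every $n$, with $\kappa=\pi/(1-\pi)$,*
$$\mathbb E[\hat V_{\rm TD}-V\mid K\ge1]=\kappa\,\mathbb E[Y\mid K=0].$$
*This bias is at most $\kappa\sigma$ in absolute value. Moreover,*
$$\sqrt{\mathrm{MSE}(\hat V_{\rm TD})}\le\sqrt{\mathrm{MSE}(\hat V_{\rm MC})}+\sigma\sqrt{(d-1)\kappa},\qquad \mathrm{MAE}(\hat V_{\rm TD})\le \mathrm{MAE}(\hat V_{\rm MC})+\sqrt5\,\kappa\sigma .$$

When loops carry no reward, no threshold is needed.

**Corollary 4.6 (Terminal Rewards).** *Suppose every loop at $s$ has total reward zero, as happens when rewards are paid only on termination. Then, for every $n$ and conditionally on $K\ge1$, TD is unbiased and is at least as accurate as MC under every convex loss.*

This covers every state of the random walk experiment of Sutton (1988). With general rewards, on the other hand, Theorem 4.2 does not extend to all convex losses.

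**Proposition 4.7 (No Threshold for Absolute Error).** *For every $n$ and every $p\in(0,1)$, there is a two-state MRP with $\mathrm{MAE}(\hat V_{\rm TD})>\mathrm{MAE}(\hat V_{\rm MC})$.*

## 5 Discussion

**A Caution:** No fixed number of visiting episodes makes TD at least as accurate as MC on all processes. At rarely visited states, it can be worse by an unbounded factor.

**A Reassurance:** The requirement is logarithmic in the number of states, and it concerns only the state being evaluated. Most other states may be visited once or never. The excess error in Theorem 4.3 is very small, and Proposition 4.5 bounds the excess in general.

**Scope:** Our results concern tabular batch TD on complete episodes. They do not cover online updates, function approximation, or a discount factor applied explicitly in (1). We have not optimized the lower-order terms in (2), and the second-order term of $\lambda^\star(d)$ remains open.

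## References

- Bradtke, S. and Barto, A. (1996). Linear least-squares algorithms for temporal difference learning. *Machine Learning* 22.
- Cheikhi, D. and Russo, D. (2023). On the statistical benefits of temporal difference learning. *ICML*. arXiv:2301.13289.
- Diaconis, P. and Freedman, D. (1980). De Finetti's theorem for Markov chains. *Annals of Probability* 8.
- Diaconis, P. and Stroock, D. (1991). Geometric bounds for eigenvalues of Markov chains. *Annals of Applied Probability* 1.
- Fomin, S. (2001). Loop-erased walks and total positivity. *Transactions of the AMS* 353.
- Grünewälder, S., Hochreiter, S. and Obermayer, K. (2007). Optimality of LSTD and its relation to MC. *IJCNN*.
- Grünewälder, S. and Obermayer, K. (2011). The optimal unbiased value estimator and its relation to LSTD, TD and MC. *Machine Learning* 83. arXiv:0908.3458.
- Karlin, S. and McGregor, J. (1959). Coincidence probabilities. *Pacific Journal of Mathematics* 9.
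- Kearns, M. and Singh, S. (2000). Bias-variance error bounds for temporal difference updates. *COLT*.
- Khamaru, K., Pananjady, A., Ruan, F., Wainwright, M. and Jordan, M. (2021). Is temporal difference learning optimal? An instance-dependent analysis. *SIAM Journal on Mathematics of Data Science* 3.
- Lawler, G. and Limic, V. (2010). *Random Walk: A Modern Introduction*. Cambridge University Press.
- Mannor, S., Simester, D., Sun, P. and Tsitsiklis, J. (2007). Bias and variance approximation in value function estimates. *Management Science* 53.
- Pan, H.-R. and Schölkopf, B. (2026). On the variance of temporal difference learning and its reduction using control variates. arXiv:2606.20357.
- Singh, S. and Sutton, R. (1996). Reinforcement learning with replacing eligibility traces. *Machine Learning* 22.
- Sutton, R. (1988). Learning to predict by the methods of temporal differences. *Machine Learning* 3.
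- Sutton, R. and Barto, A. (2018). *Reinforcement Learning: An Introduction*, 2nd ed. MIT Press.
- Whittle, P. (1955). Some distribution and moment formulae for the Markov chain. *JRSS B* 17.

## A Proofs

### A.1 Configurations and Basic Lemmas

A *stem* is a path from a start state to its first arrival in $\{s,\partial\}$. If the start state is $s$, the stem has no transitions and ends at $s$. An *excursion* is a path from $s$ to its next arrival in $\{s,\partial\}$. It is a *loop* if it ends at $s$, and an *exit* otherwise. We write $P(\cdot)$ for the probability of a path, including the start probability in the case of a stem. We consider only paths of positive probability.

A *configuration* $c=(b_1,\dots,b_n;z_1,\dots,z_N)$ is a list of $n$ stems and $N\ge1$ excursions in which exactly $N$ pieces end at $s$. Equivalently, the number of stems ending at $s$ equals the number of exits. Call this number $k(c)$, and let $R(c)$ be the total reward of the excursions. Define
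$$\Delta(c)=R(c)-k(c)V,\qquad m(c)=\frac1N\prod_{i}P(b_i)\prod_jP(z_j),\qquad Q(c)=k(c)\,m(c).$$

A configuration is *real* if $k\ge1$. It is a *ghost* if $k=0$ and some loop shares a state with some stem.

A *fiber* is the set of all configurations with a given list of start states and a given multiset of transitions. Each fiber is finite. The weight $m$ is constant on it, because $N$ is the number of transitions out of $s$. A fiber is *real* if it contains a real configuration. The estimate $\hat V_{\rm TD}$ is a function of the fiber.

**Lemma A.1 (Law of the Data).** *On $\{K\ge1\}$, cut the episodes at their visits to $s$ and list the excursions in uniformly random order. The result equals $c$ with probability $Q(c)$. In that case $K=k(c)$ and $\hat V_{\rm MC}=R(c)/k(c)$.*

*Proof.* Listing the excursions chronologically is a bijection from datasets with $K\ge1$ to configurations whose last excursion is an exit. The inverse splits the list after each exit. The probability of a dataset is $\prod P(b_i)\prod P(z_j)$, and a fraction $k(c)/N$ of the permutations of the excursions of $c$ put an exit last. The remaining claims follow from the definitions. ∎

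**Lemma A.2 (TD as a Ratio).** *On every real fiber $\mathcal F$,*
$$\hat V_{\rm TD}=\frac{\sum_{c\in\mathcal F}R(c)}{\sum_{c\in\mathcal F}k(c)} .$$
*Let $\bar k$ be the average of $k$ over $\mathcal F$. The coefficient of each observed reward in $\hat V_{\rm TD}$ lies in $[0,1/\bar k]$, and it equals $1/\bar k$ for transitions out of $s$. These coefficients depend only on the state sequences.*

*Proof.* Give distinct labels to all observed transitions. Every configuration in $\mathcal F$ has the same number of labelings, so we may average over labeled configurations instead. Let $w_e$ be the fraction of these in which the labeled transition $e$ lies on an excursion.

We claim that $w_e$ depends only on the state that $e$ leaves. If that state is $s$, then $w_e=1$. Otherwise, let $e$ and $e'$ leave the same state $u\ne s$, and suppose that $e$ is on an excursion and $e'$ is on a stem. Exchange the suffixes that begin with $e$ and $e'$. This preserves the transitions and the number of pieces ending at $s$. It is a bijection onto the labeled configurations with $e$ on a stem and $e'$ on an excursion. Hence $w_e=w_{e'}$.

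For $e=(u,r,u')$, put $\delta_e=r+\hat V(u')-\hat V(u)$. By telescoping, the sum of $\delta_e$ over the excursions of $c$ is $R(c)-k(c)\hat V(s)$. Its average over the fiber is $\sum_e w_e\delta_e$, which vanishes by the claim and (1). This proves the formula.

The same argument applies to any assignment of rewards to the labeled transitions. It shows that the reward of $e$ has coefficient $w_e/\bar k$, and neither $w_e$ nor $\bar k$ involves the rewards. ∎

**Splicing.** Let $I\subseteq[n]$, and suppose that all stems $b_i$ with $i\in I$ end at $\partial$. A loop *touches* $I$ if it shares a state with one of these stems. For such a loop $z$, let $x$ be its first shared state, and let $i\in I$ be the least index with $x$ on $b_i$. Note that $x\neq s$.

To *splice* $z$, cut $z$ and $b_i$ at their first visits to $x$ and exchange the suffixes. The stem now ends at $s$, and the loop becomes an exit. Splicing preserves the fiber and increases $k$ by one. It changes $\Delta$ by
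$$\eta(z)=(\text{reward on the suffix of }b_i)-(\text{reward on the suffix of }z)-V,$$
which depends only on $z$ and the stems in $I$. The prefixes are unchanged, so a splice can be undone if we know $x$ and the positions of the two pieces.

**Lemma A.3 (Counting Ghosts).** *A configuration with $k=0$ lies in a real fiber if and only if it is a ghost. A configuration with $k=1$ arises by splicing from at most $d-1$ ghosts, over all choices of $I$. Consequently, $\bar k\ge1/d$ on every real fiber.*

*Proof.* A ghost can be spliced into a real configuration. If $k=0$ and no loop meets a stem, then $s$ cannot be reached from the start states along the given transitions, so the fiber is not real.

A configuration with $k=1$ has one stem ending at $s$ and one exit. Its preimage is therefore determined by $x\ne s$. It follows that a real fiber contains at most $d-1$ ghosts per real configuration, which gives the last claim. ∎

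**Blocks.** Fix $I$ and its stems, all ending at $\partial$. A *block* is a possibly empty sequence of loops that do not touch $I$, followed by one loop that does. Let $\gamma<1$ be the total probability of all blocks.

An episode from $s$ consists of $J$ blocks followed by a remainder, where $\Pr(J=j)=(1-\gamma)\gamma^j$. The blocks are the first $J$ terms of an i.i.d. sequence, and this sequence, $J$ and the remainder are mutually independent. Let $Y_i$ be the reward of block $i$, and let $\zeta_i$ be its final loop. Let $W$ be the return of the episode minus $V$. Define
$$Y=\sum_{i\le J}Y_i,\qquad Z=W-Y,\qquad A=\operatorname{Var}Y,\qquad B=\mathbb E[\eta(\zeta_1)^2;\,J\ge1].$$

For a function $f$ of a total reward and a loop, put
$$\langle f\rangle=\sum_{N\ge1}\frac1N\sum_{z_1,\dots,z_N}\ \prod_jP(z_j)\ \operatorname*{avg}_{j:\ z_j\text{ touches }I} f(R,z_j).$$
The inner sum is over sequences of loops of which at least one touches $I$, and $R$ is their total reward.

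Write $\mathbb E_I$ for expectation over the stems in $I$, restricted to the event that all of them end at $\partial$. This has total mass $(1-p)^{|I|}$. Summing over the other stems gives
$$\sum_{\text{ghosts with a loop touching }I}m(c)\operatorname*{avg}_{j:\ z_j\text{ touches }I}f(R(c),z_j)=(1-p)^{n-|I|}\,\mathbb E_I\langle f\rangle. \tag{3}$$

**Lemma A.4 (Ghost Moments).** *We have*
$$\langle R\rangle=\mathbb EY,\qquad \langle R^2\rangle=A,\qquad \langle|R|\rangle\le\sqrt{5A},\qquad \langle|R\eta|\rangle\le\sqrt{5AB}.$$
*Moreover, $(\mathbb EY)^2\le A\le\sigma^2$ and $\mathbb EZ^2\le\sigma^2$.*

*Proof.* The case $\gamma=0$ is trivial, so assume $\gamma>0$. By cyclic symmetry, all $N$ positions of the distinguished loop contribute equally to $\langle f\rangle$. We may therefore place it last and drop the factor $1/N$. A sequence that ends in a touching loop is a concatenation of blocks, and the blocks are exchangeable. Hence
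$$\langle f\rangle=\sum_{j\ge1}\frac{\gamma^j}{j}\,\mathbb E f(Y_1+\dots+Y_j,\zeta_1). \tag{4}$$

Let $\mu=\mathbb EY_1$ and $\tau^2=\operatorname{Var}Y_1$. The moments of a geometric sum are
$$\mathbb EY=\frac{\gamma\mu}{1-\gamma},\qquad A=A_1+A_2,\qquad A_1=\frac{\gamma \tau^2}{1-\gamma},\quad A_2=\frac{\gamma\mu^2}{(1-\gamma)^2}.$$
Substituting the moments $j\mu$ and $j\tau^2+j^2\mu^2$ into (4) gives the two identities.

Since $\binom{2j}{j}4^{-j}\ge1/(2\sqrt{j+1})$, comparing power series gives $\sum_{j\ge1}\gamma^j/\sqrt j\le2\gamma/\sqrt{1-\gamma}$. Also $B=\gamma\,\mathbb E\eta(\zeta_1)^2$. By (4) and Cauchy–Schwarz,
$$\langle|R\eta|\rangle\le\sqrt{\mathbb E\eta(\zeta_1)^2}\,\sum_{j\ge1}\gamma^j\Big(\frac{\tau}{\sqrt j}+|\mu|\Big)\le\sqrt B\,\big(2\sqrt{A_1}+\sqrt{A_2}\big)\le\sqrt{5AB}.$$
Replacing $\eta$ by 1 gives the bound on $\langle|R|\rangle$.

Finally, $(\mathbb EY)^2=\gamma A_2\le A$, and independence gives $\sigma^2=A+\operatorname{Var}Z$. Since $\mathbb EZ=-\mathbb EY$, we get $\mathbb EZ^2=\sigma^2-A+(\mathbb EY)^2\le\sigma^2$. ∎

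### A.2 Proof of Theorem 4.2

If $p=1$, there are no ghosts. Lemmas A.1 and A.2 then show that TD is the conditional expectation of MC given the fiber, and the theorem follows. Assume from now on that $p<1$. Fix a partition of $[n]$ into groups $I$, to be chosen in Step 4.

**Step 1: Gain and loss.** Given a ghost $c$, take the first group that one of its loops touches. Splice a uniformly chosen loop that touches this group, and let $M(c,c')$ be the probability of obtaining $c'$. The rows of $M$ sum to 1. By Lemma A.3, its columns sum to at most $d-1$. For real $c'$, define
$$\Psi(c')=\sum_{\text{ghosts }c}M(c,c')R(c),\qquad F(c')=\frac{\Delta(c')+\Psi(c')}{k(c')} .$$
Note that $\Psi=0$ unless $k=1$, and that $R=\Delta$ on ghosts.

By Lemma A.2, the $Q$-weighted average of $F$ on a real fiber is $\sum\Delta/\sum k=\hat V_{\rm TD}-V$, where both sums run over the whole fiber. Writing $\theta=\hat V_{\rm TD}-V$, we thus have $\sum Q\theta^2=\sum QF^2-\sum Q(F-\theta)^2$. Expanding $F^2$ gives the exact identity
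$$(1-\pi)\big(\mathrm{MSE}(\hat V_{\rm TD})-\mathrm{MSE}(\hat V_{\rm MC})\big)=\underbrace{\sum_{k(c')=1}m(c')\big(2\Delta\Psi+\Psi^2\big)(c')}_{\text{Loss}}\ -\ \underbrace{\sum_{c\text{ real}}Q(c)\,(F-\theta)^2(c)}_{\text{Gain}}. \tag{5}$$
Step 2 shows that these sums converge absolutely.

**Step 2: Upper bound on the loss.** The weight $m$ is constant on fibers, so Cauchy–Schwarz and the column bound give
$$\sum_{c'} m(c')\Psi(c')^2\le(d-1)\sum_{\text{ghosts}}m(c)R(c)^2. \tag{6}$$
If $c'$ is obtained from a ghost $c$ by splicing $z$, then $\Delta(c')=R(c)+\eta(z)$. Therefore
$$\text{Loss}\le(d+1)\sum_{\text{ghosts}}m(c)R(c)^2+2\sum_{c,c'}m(c)M(c,c')\,|R(c)\,\eta|.$$
All terms are nonnegative, so we may count each ghost once for every group it touches. By (3), Lemma A.4 and the inequality $2\sqrt{5AB}\le5A+B$,
$$\text{Loss}\le 7d\sum_I(1-p)^{n-|I|}\,\mathbb E_I[A+B]. \tag{7}$$

**Step 3: Lower bound on the gain.** Fix a group $I$ and an integer $k\ge2$. Let $\beta_{I,k}=\Pr(\mathrm{Bin}(n-|I|,p)=k)$. Consider the event that:

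- all episodes in $I$ avoid $s$;
- exactly $k$ other episodes visit $s$;
- the first of these visiting episodes contains a loop that touches $I$.

On this event, form $c$ as in Lemma A.1, and obtain $c'$ by splicing the chronologically first such loop. Let $\rho(c,c')$ be the probability that the event occurs and produces the pair $(c,c')$.

The row sums of $\rho$ are at most $Q(c)$. In $c'$, the spliced stem is the only stem in $I$ that ends at $s$. So $c$ is determined by $x$ and by the choice of one of the $k+1$ exits. Each such $c$ has $Q(c)=\frac{k}{k+1}Q(c')$, so the column sums of $\rho$ are at most $(d-1)k\,Q(c')$.

The two configurations have the same $\theta$, which gives $(F(c')-F(c))^2\le2(F(c)-\theta)^2+2(F(c')-\theta)^2$. The configurations $c$ and $c'$ range over disjoint sets, with $k$ and $k+1$ exits respectively. Hence
$$\sum_{c,c'}\rho(c,c')\big(F(c')-F(c)\big)^2\le2dk\cdot\text{Gain}. \tag{8}$$

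We now evaluate the left side. Since $k\ge2$, the correction $\Psi$ vanishes on both configurations, and
$$F(c')-F(c)=\frac{\Delta(c)+\eta}{k+1}-\frac{\Delta(c)}k=\frac{k\eta-\Delta(c)}{k(k+1)} .$$
Given the stems, the visiting episodes continue from $s$ independently. Apply the block notation to the first of them. Then $\eta=\eta(\zeta_1)$ and $\Delta(c)=W+X$, where $X$ is independent of this episode and has mean zero and variance $(k-1)\sigma^2$.

Write $\|\xi\|^2=\mathbb E[\xi^2;J\ge1]$ with the stems in $I$ fixed, and set
$$u_k=\|k\eta-W\|,\qquad D_k=u_k^2+(k-1)\gamma\sigma^2 .$$
The left side of (8) equals $\beta_{I,k}\,\mathbb E_I D_k/(k(k+1))^2$. Therefore
$$\beta_{I,k}\,\mathbb E_ID_k\le2d(k+1)^5\cdot\text{Gain}. \tag{9}$$

A single $u_k$ can be small through cancellation, but two consecutive values control both $\eta$ and $W$. Indeed,
$$\eta=\big((k+1)\eta-W\big)-(k\eta-W),\qquad W=k\big((k+1)\eta-W\big)-(k+1)(k\eta-W).$$
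With $U=u_k^2+u_{k+1}^2$, these give $B=\|\eta\|^2\le2U$ and $\|W\|^2\le2(k+1)^2U$.

Next, $Y=W-Z$ vanishes when $J=0$, and $Z$ is independent of $J$. By Lemma A.4,
$$A\le\|Y\|^2\le2\|W\|^2+2\gamma\,\mathbb EZ^2\le4(k+1)^2U+2\gamma\sigma^2 .$$
Thus $A+B\le5(k+1)^2(D_k+D_{k+1})$. Applying (9) at $k$ and at $k+1$ gives
$$\min(\beta_{I,k},\beta_{I,k+1})\ \mathbb E_I[A+B]\le20\,d\,(k+2)^7\cdot\text{Gain}. \tag{10}$$

**Step 4: Choice of groups and of $k$.** Use at most $\lceil\lambda\rceil\le\lambda+1$ groups, each of size at most $\lceil1/p\rceil$. For each group, $n'=n-|I|$ satisfies $n'p\ge\lambda-2$. Put $h=\lfloor\lambda\rfloor-2$ and $k=h-1$. Then $k\ge2$, $h\le n'p$ and $k+2\le\lambda-1$.

For $i\le n'p$ we have $n'-i\ge n'(1-p)$. So, for $j\in\{h-1,h\}$,
$$\frac{\beta_{I,j}}{(1-p)^{n'}}=\prod_{i=0}^{j-1}\frac{(n'-i)\,p}{(1-p)(i+1)}\ \ge\ \frac{h^j}{j!}=\frac{h^h}{h!}\ \ge\ \frac{e^{h-1}}{\sqrt h}\ \ge\ \frac{e^{\lambda-4}}{\sqrt\lambda}.$$
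Combining this with (7) and (10) gives
$$\text{Loss}\le140\,d^2(\lambda+1)(\lambda-1)^7\sqrt\lambda\;e^{4-\lambda}\cdot\text{Gain}\ \le\ \frac{140}{e^5}\;d^2\lambda^9e^{9-\lambda}\cdot\text{Gain}.$$
Under (2), the right side is at most $(140/e^5)\cdot\text{Gain}$, and $140<e^5$. By (5), the claimed inequality holds, and it is strict if the gain is positive.

If the gain is zero, then (10) gives $\mathbb E_IA=0$ for every group. By (3) and Lemma A.4, every ghost then has $R=0$, so $\Psi=0$. Zero gain also means $F=\theta$, and hence $\hat V_{\rm MC}=\hat V_{\rm TD}$ almost surely. ∎

### A.3 Proof of Theorem 4.3

Let $H=d-1$. The states are $s=x_0,x_1,\dots,x_H$, and we write $x_{H+1}=\partial$. Fix a small $\varepsilon>0$.

- From $x_i$ with $1\le i\le H$, move to $x_{i-1}$ with probability $\varepsilon$, and otherwise to $x_{i+1}$. The reward is 0.
- From $s$, move to $x_1$ with probability $\varepsilon$, and otherwise terminate. The reward is an independent fair sign.
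- Start at $s$ with probability $p_0$, and otherwise at $x_H$.

An episode from $x_H$ reaches $s$ with probability $O(\varepsilon)$. We can therefore choose $p_0=p+O(\varepsilon)$ so that the visit probability is exactly $p$. Implied constants may depend on $n$, $p$ and $d$. Call the moves of probability $\varepsilon$ *rare*.

Here $V=0$, and all nonzero rewards lie on transitions out of $s$. By Lemma A.2, $\hat V_{\rm TD}=R/\bar k$, while $\hat V_{\rm MC}=R/k$. Given the state sequences, $\mathbb ER^2=N$. Taking configurations and fibers of the chain with its rewards erased, we obtain
$$(1-\pi)\big(\mathrm{MSE}(\hat V_{\rm TD})-\mathrm{MSE}(\hat V_{\rm MC})\big)=\sum_{\mathcal F\text{ real}}mN\left[\frac{|\mathcal F|^2}{\sum_{c\in\mathcal F}k(c)}-\sum_{c\in\mathcal F,\ k(c)\ge1}\frac1{k(c)}\right]. \tag{11}$$

A fiber on which $k$ is constant contributes zero. If some move $x_i\to x_{i-1}$ is absent, then $k$ always equals the number of episodes that start at $s$. If the move $s\to x_1$ is absent, then $k$ always equals $N$. A contributing fiber must therefore contain all $H+1$ rare moves.

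From any point, the remaining episodes finish within $nH$ steps unless a rare move occurs. So the probability of at least $\ell$ rare moves is at most $(nH\varepsilon)^\ell$. Also, $N$ is at most $n$ plus the number of rare moves, and $1/\bar k\le d$. Fibers with at least $H+2$ rare moves thus contribute $O(\varepsilon^{H+2})$ in total.

It remains to treat the fibers that contain each rare move exactly once. Suppose that $j$ episodes start at $s$ and $a=n-j$ start at $x_H$. Conservation of flow forces $N=j+1$, and it forces each move $x_i\to x_{i+1}$ with $i<H$ to occur once. One excursion enters $x_1$, and it can occupy any of the $N$ positions. For each position, the possibilities are as follows.

- The excursion turns back at $x_H$. This gives one configuration, with $k=j$.
- It turns back at some $x_i$ with $1\le i<H$, and one of the $a$ stems climbs to $x_i$ and descends. This gives $a(H-1)$ configurations, with $k=j$.
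- It continues to $\partial$, and one of the $a$ stems climbs to $s$. This gives $a$ configurations, with $k=j+1$.

Put $t=aH+1$, so that $|\mathcal F|=Nt$ and $\sum k=N(jt+a)$. For $j=0$, the bracket in (11) is
$$t^2/n-n\ \ge\ n(H^2-1).$$
For $j\ge1$, we use $t^2/(jt+a)\ge t/j-a/j^2$ to see that the bracket is
$$(j+1)\left[\frac{t^2}{jt+a}-\frac{t-a}j-\frac a{j+1}\right]\ \ge\ -\frac a{j^2}\ \ge\ -n .$$

There are $\binom nj$ such fibers, and each has $mN=p^j(1-p)^{n-j}\varepsilon^{H+1}(1+O(\varepsilon))$. Hence (11) is at least
$$n\,\varepsilon^{H+1}\big[(H^2-1)\pi-(1-\pi)\big]-O(\varepsilon^{H+2})=n\,\varepsilon^{H+1}(H^2\pi-1)-O(\varepsilon^{H+2}).$$
By assumption $H^2\pi>1$, so this is positive for small $\varepsilon$. ∎

### A.4 Proofs of Proposition 4.5 and Corollary 4.6

Multiply the identity of Lemma A.2 by the $Q$-mass of the fiber, and sum over real fibers. By Lemmas A.1 and A.3,
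$$\mathbb E[\hat V_{\rm TD};K\ge1]=\mathbb E[\hat V_{\rm MC};K\ge1]+\sum_{\text{ghosts}}m(c)R(c).$$
The first term on the right is $(1-\pi)V$ by the strong Markov property. By (3) and Lemma A.4 with $I=[n]$, the second term is $\pi\,\mathbb E[Y\mid K=0]$. Dividing by $1-\pi$ gives the bias formula. Its bound follows from $(\mathbb EY)^2\le\sigma^2$, which holds for every choice of stems.

Now apply Step 1 of Section A.2 with the single group $I=[n]$. It shows that $\hat V_{\rm TD}-V$ is a conditional expectation of $F=\hat V_{\rm MC}-V+\Psi$. By (3), (6) and Lemma A.4,
$$\sum Q\Psi^2\le(d-1)\pi\sigma^2,\qquad \sum Q|\Psi|\le\sum_{\text{ghosts}}m|R|\le\sqrt5\,\pi\sigma .$$
Jensen's inequality and the triangle inequality, in $L^2$ and in $L^1$, give the two error bounds.

Under the hypothesis of Corollary 4.6, every ghost has $R=0$. Lemmas A.1 and A.2 then show that TD is the conditional expectation of MC given the fiber. The corollary follows from the unbiasedness of MC and Jensen's inequality. ∎

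### A.5 Proofs of Propositions 4.1 and 4.7

*Proposition 4.1.* Here $V=1/(1-p)$ and $\sigma^2=p/(1-p)^2$. If $s$ is visited $N$ times in total, (1) gives $\hat V_{\rm TD}=1+N/n$. The count $N$ is a sum of $n$ independent geometric variables, each with mean $p/(1-p)$ and variance $\sigma^2$. Removing the contribution of $N=0$ gives
$$\mathbb E[(\hat V_{\rm TD}-V)^2;K\ge1]=\frac{\sigma^2}n-\frac{\pi p^2}{(1-p)^2}=\sigma^2\Big(\frac1n-p\pi\Big).$$
The corresponding quantity for MC is $\sigma^2\,\mathbb E[K^{-1};K\ge1]$, which proves the formula. The first limit follows from $n\,\mathbb E[K^{-1};K\ge1]\to1/p$. The second follows from $\mathbb E[K^{-1};K\ge1]\le np$. ∎

*Proposition 4.7.* Modify the process of Section 4.1 as follows. From $s$, return to $v$ with probability $\varepsilon$ and reward 1, and otherwise terminate with reward 0. Then $V=\varepsilon/(1-\varepsilon p)$. Choose $\varepsilon>0$ so that $V<1/n$.

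The estimators are $R/k$ and $R/\bar k$, with $k,\bar k\le n$. Both vanish when $R=0$, and both are at least $1/n$ otherwise. Each therefore satisfies
$$|\hat V-V|=\hat V-V+2V\,\mathbf 1\{R=0\}.$$
So the difference of their mean absolute errors equals the bias of TD. Every loop passes through $v$ and has reward 1. By Proposition 4.5, the bias is $\kappa\,\varepsilon p/(1-\varepsilon p)>0$. ∎
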